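# A short proof that the Faber preconditioner for the Helmholtz equation is nonsingular

Claude

*Autonomous unpublished manuscript*

**Abstract.** García Ramos, Sète, and Nabben computed the Faber series of $1/z$ on a 'bratwurst' set. They proved that its partial sums of degrees one and two are nonsingular when evaluated at a Helmholtz matrix preconditioned with the exactly inverted complex shifted Laplacian. Their proof for degree two relies on computer algebra. We give short proofs of both results for all admissible parameters of the set. The series is a single value of the generating function of the Faber polynomials, and the nonsingularity can be read off once the first Faber polynomial is taken as the variable. By a separate elementary argument, we extend the nonsingularity to every degree.

**Key words.** Helmholtz equation, shifted Laplacian, polynomial preconditioning, Faber series, zeros of polynomials

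**AMS subject classifications.** 65F08, 30C10, 30C15

## 1. Introduction

We consider a linear system

$$Ax=b$$

that comes from a discretized Helmholtz equation. A common preconditioner for such systems is the complex shifted Laplacian $A_\varepsilon$ of Erlangga, Vuik, and Oosterlee [3]. By a result of van Gijzen, Erlangga, and Vuik [8], the eigenvalues of $AA_\varepsilon^{-1}$ belong to the disk

$$D=\{z\in\mathbb C:|z-1/2|\le 1/2\}.$$

García Ramos, Sète, and Nabben [4] used this inclusion to design an additional polynomial preconditioner. They approximate $1/z$ by the partial sums $s_n$ of its Faber series on one of the 'bratwurst' sets of Koch and Liesen [5], and call $s_n(AA_\varepsilon^{-1})$ the *Faber preconditioner* of degree $n$. For Faber polynomials in general, see [1, 7], and for an earlier application to linear systems, see [2].

The main theoretical result of [4] is that the Faber preconditioner is nonsingular for $n=1,2$ [4, Proposition 3.4]. It rests on an explicit form of the series [4, Theorem 3.3], which is obtained there from the residue theorem and a partial fraction decomposition. The difficult case is $n=2$; see [4, Appendix B]. The polynomial $s_2$ is expanded in powers of $z$, and its discriminant is shown to be negative with the help of Mathematica, by inserting trigonometric expressions for the parameters and maximizing an auxiliary quadratic. Further estimates then place the two zeros outside $D$. We know of no other proof.

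In this work we use the first Faber polynomial $u=F_1(z)$ as the variable. Up to positive factors, $s_1$ and $s_2$ become

$$\rho-u\qquad\text{and}\qquad u^2-\rho u+\rho^2+2\delta,$$

with constants $\rho>1$ and $\delta>0$, and $D$ becomes a subset of $|u|<\rho$. Neither polynomial has a zero there, which proves the result. We also derive the series without computing residues, so that no result of [4] is assumed.

For $n=3$, the zeros of $s_n$ were located numerically in [4] for one choice of the parameters. We show by a second argument that the Faber preconditioner is nonsingular for every degree and all admissible parameters. This extension appears to be new, and it is not needed for $n=1,2$.

Section 2 recalls the spectral inclusion, with its proof. Section 3 treats the Faber series and the preconditioner, and Section 4 contains concluding remarks. The extension to all degrees is proved in Appendix A.

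## 2. The Helmholtz matrix and the complex shifted Laplacian

Discretizing $-\Delta u-k^2u=f$, with wavenumber $k>0$ and Dirichlet or first-order absorbing boundary conditions, leads to a Helmholtz matrix and a shifted Laplacian of the form

$$A=L-k^2S-ikC,\qquad A_\varepsilon=A-i\varepsilon S,\qquad \varepsilon>0. \tag{2.1}$$

Here $L,S,C$ are real and symmetric, $L$ and $S$ are positive definite, and $C$ is positive semidefinite; see [4, 8]. Throughout, $A_\varepsilon^{-1}$ denotes the exact inverse.

**Theorem 2.1** ([8]). *For the matrices in (2.1), $A_\varepsilon$ is nonsingular and every eigenvalue of $AA_\varepsilon^{-1}$ lies in $D$.*

*Proof.* For a vector $v\ne0$, let $a=v^*Av$ and $d=\varepsilon v^*Sv$. Then $\operatorname{Im}a\le0<d$, so $v^*A_\varepsilon v=a-id\neq0$, and $A_\varepsilon$ is nonsingular. If $z$ is an eigenvalue of $AA_\varepsilon^{-1}$, then $Av=zA_\varepsilon v$ for some $v\neq0$. Hence $z=a/(a-id)$ and $|2z-1|=|a+id|/|a-id|\le1$. ∎

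By the spectral mapping theorem, $p(AA_\varepsilon^{-1})$ is therefore nonsingular for every polynomial $p$ without zeros in $D$.

## 3. The Faber series and the Faber preconditioner

### 3.1. Faber polynomials

Let $E\subset\mathbb C$ be compact, with more than one point and with simply connected complement in $\widehat{\mathbb C}$. Its exterior map $\psi$ is the conformal map of $|w|>1$ onto $\widehat{\mathbb C}\setminus E$ with $\psi(\infty)=\infty$ and $\psi'(\infty)>0$. For $r>1$, let $\Gamma_r=\psi(\{|w|=r\})$. The Faber polynomials $F_j$ of $E$ are defined by

$$\frac{\psi'(w)}{\psi(w)-z}=\sum_{j=0}^\infty\frac{F_j(z)}{w^{j+1}}\qquad\text{for large }|w|. \tag{3.1}$$

Expansions in these polynomials are unique: a series $\sum a_jF_j$ that converges to $f$ locally uniformly in the interior of some $\Gamma_r$ is the Faber series of $f$; see [1, 7].

### 3.2. The inclusion set

Let $0<\phi<2\pi$ and $1\le\sigma<P$, where $P=\tan(\phi/4)+1/\cos(\phi/4)$. We call such $\phi$ and $\sigma$ *admissible*, and set

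$$M=\frac{\sigma^2-1}{2\sigma\tan(\phi/4)},\qquad N=\frac12\Big(\frac P\sigma+\frac\sigma P\Big).$$

By [5, Theorem 3.1], the function $(w+N)(w+M)/((N-M)w+1-MN)$ is the exterior map of a compact set, the 'bratwurst' set $\Omega(-1,\phi,\sigma)$. The inclusion set of [4] is $E=\frac12\Omega(-1,\phi,\sigma)+\frac12$. Its exterior map is thus

$$\psi(w)=\frac{w^2+2Nw+1}{\gamma(w+\mu)}=\frac{(w+\rho)(w+1/\rho)}{\gamma(w+\mu)}, \tag{3.2}$$

where

$$\gamma=2(N-M),\qquad \mu=\frac{1-MN}{N-M},\qquad \rho=\frac P\sigma=N+\sqrt{N^2-1}>1 .$$

We need to know that the pole of $\psi$ lies between its two zeros. Since $P-1/P=2\tan(\phi/4)$, we have $M\rho=(1-\sigma^{-2})/(1-P^{-2})$. Hence $0\le M<1/\rho$, and in particular $0<\gamma\le2N$. Inserting $2N=\rho+1/\rho$ into the definitions of $\gamma$ and $\mu$ gives

$$\gamma(\rho-\mu)=\Big(\rho-\frac1\rho\Big)(\rho-M),\qquad \gamma\Big(\mu-\frac1\rho\Big)=\Big(\rho-\frac1\rho\Big)\Big(\frac1\rho-M\Big). \tag{3.3}$$

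Both right-hand sides are positive, so

$$1/\rho<\mu<\rho. \tag{3.4}$$

### 3.3. The Faber series of $1/z$

It is classical that (3.1), for fixed $w$, is the Faber expansion of a Cauchy kernel [1, 7]. To expand $1/z$, we choose $w$ with $\psi(w)=0$.

**Theorem 3.1** ([4, Theorem 3.3]). *For all admissible $\phi$ and $\sigma$, the function $1/z$ is analytic on $E$ and has the Faber series*

$$\frac1z=\sum_{j=0}^\infty a_jF_j(z),\qquad a_j=(-1)^j\,\frac{\rho-M}{\rho^{j+1}}. \tag{3.5}$$

*The convergence is absolute and locally uniform inside $\Gamma_\rho$, and the series diverges outside $\Gamma_\rho$.*

*Proof.* We have $\psi(-\rho)=0$, so $0\notin E$. By (3.2) and (3.3),

$$\psi'(-\rho)=\frac{\rho-1/\rho}{\gamma(\rho-\mu)}=\frac1{\rho-M}.$$

Hence (3.5) is the identity (3.1) at $w=-\rho$, multiplied by $-(\rho-M)$.

To justify this substitution, let $K$ be a compact set inside $\Gamma_\rho$, and choose $1<r<\rho$ such that $K$ lies inside $\Gamma_r$. The left-hand side of (3.1) is analytic and bounded in $|w|\ge r$, uniformly for $z\in K$. So (3.1) holds for $|w|>r$, and Cauchy's estimate gives $F_j=O(r^j)$ uniformly on $K$.

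If $z$ lies outside $\Gamma_\rho$, then the left-hand side of (3.1) has a pole in $|w|>\rho$, so this power series in $1/w$ diverges at $w=-\rho$. ∎

### 3.4. Nonsingularity of the Faber preconditioner

Let $s_n=\sum_{j=0}^na_jF_j$, and note that $a_j=a_0(-\rho)^{-j}$ with $a_0>0$.

**Theorem 3.2** ([4, Proposition 3.4]). *For all admissible $\phi$ and $\sigma$, the polynomials $s_1$ and $s_2$ have no zeros in $D$. Consequently, $s_1(AA_\varepsilon^{-1})$ and $s_2(AA_\varepsilon^{-1})$ are nonsingular for the matrices in (2.1).*

*Proof.* Division with remainder in (3.2) gives

$$\gamma(\psi(w)-z)=w-u-\frac{\delta}{w+\mu},\qquad u=\gamma z-2N+\mu,\qquad \delta=(\rho-\mu)\Big(\mu-\frac1\rho\Big),$$

and $\delta>0$ by (3.4). Therefore

$$\frac{w\,\psi'(w)}{\psi(w)-z}=\frac{1+\delta w^{-2}+O(w^{-3})}{1-uw^{-1}-\delta w^{-2}+O(w^{-3})}=1+\frac uw+\frac{u^2+2\delta}{w^2}+O(w^{-3}).$$

Thus $F_0=1$, $F_1=u$, and $F_2=u^2+2\delta$, so that

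$$s_1=\frac{a_0}{\rho}(\rho-u),\qquad s_2=\frac{a_0}{\rho^2}\,(u^2-\rho u+\rho^2+2\delta).$$

The quadratic has discriminant $-3\rho^2-8\delta<0$. Its zeros are therefore complex conjugates, with $|u|^2=\rho^2+2\delta$. Hence neither $s_1$ nor $s_2$ vanishes for $|u|<\rho$.

The increasing real affine map $z\mapsto u$ takes $D$ to the disk whose diameter is the real interval $[\mu-2N,\ \mu-2M]$. By (3.4) and $M\geq 0$,

$$-\rho=1/\rho-2N<\mu-2N<\mu-2M<\rho .$$

So $|u|<\rho$ for all $z\in D$. The statement on matrices follows from Theorem 2.1. ∎

### 3.5. Higher degrees

The restriction to $n\le2$ can be removed.

**Theorem 3.3.** *For all admissible $\phi$ and $\sigma$ and every $n\ge1$, the polynomial $s_n$ has no zeros in $D$. Consequently, $s_n(AA_\varepsilon^{-1})$ is nonsingular for the matrices in (2.1).*

The proof, given in Appendix A, writes a multiple of $s_n(z)$ as a sum of nonzero terms that lie in a sector of opening less than $\pi$.

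## 4. Conclusions

We have proved the nonsingularity of the Faber preconditioners of degrees one and two by a change of variable. The parameters of the inclusion set enter only through two facts: $M\ge0$, and the pole of the exterior map separates its zeros. The same two facts give nonsingularity for every degree, so the zeros of $s_n$ need not be checked numerically when the degree or the parameters change.

The proofs apply to any matrix with spectrum in $D$. If $A_\varepsilon^{-1}$ is replaced by an approximation, such as a multigrid cycle, this inclusion has to be verified separately.

## Appendix A. Proof of Theorem 3.3

We begin with a bound on the argument of $1-v^j$ that does not depend on $j$. Arguments are principal values.

**Lemma A.1.** *If $|v|<1$ and $j\ge1$ is an integer, then*

$$|\arg(1-v^j)|\le\Big|\arg\frac{1+v}{1-v}\Big|.$$

*Proof.* Let $r=|v|$. We have $\operatorname{Re}(1-v^j)\ge1-r^j>0$. Factoring $v^j-\bar v^{\,j}$ gives

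$$|\operatorname{Im}v^j|\le jr^{j-1}|\operatorname{Im}v|\le\frac{1-r^j}{1-r}\,|\operatorname{Im}v|.$$

Hence

$$\tan|\arg(1-v^j)|\le\frac{|\operatorname{Im}v|}{1-r}\le\frac{2|\operatorname{Im}v|}{1-r^2}.$$

The claim follows because $(1+v)/(1-v)=(1-r^2+2i\operatorname{Im}v)/|1-v|^2$. ∎

*Proof of Theorem 3.3.* Fix $z\in D$ and set $q=\rho^{-2}$, $t=\mu/\rho$, and $\zeta=\gamma z/\rho$. By (3.4), $0<q<t<1$. Define $x,y\in\mathbb C$ by the polynomial identity

$$(v-x)(v-y)=(v-1)(v-q)+\zeta(v-t). \tag{A.1}$$

Substituting $v=-w/\rho$ and using (3.2), we find

$$\psi(w)-z=\frac{(w+\rho x)(w+\rho y)}{\gamma(w+\rho t)}.$$

Comparing the logarithmic derivative with (3.1) yields $F_j(z)=(-\rho)^j(x^j+y^j-t^j)$. Explicit formulas of this kind for rational exterior maps go back to Liesen [6]. It follows that

$$\frac{s_n(z)}{a_0}=\sum_{j=0}^n(x^j+y^j-t^j). \tag{A.2}$$

If $z=0$, then $\{x,y\}=\{1,q\}$ and every term in (A.2) is positive. So let $z\neq0$. Then $z\in D$ means $\operatorname{Re}(1/z)\ge1$, and $0<\gamma\le2N$ gives

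$$\operatorname{Re}\frac1\zeta\ge\frac{\rho}{2N}=\frac1{1+q}.$$

We first locate $x$ and $y$. Evaluating (A.1) at $v=1,-1,q$ gives

$$\begin{aligned}(1-x)(1-y)&=\zeta(1-t),\\ (1+x)(1+y)&=2(1+q)-\zeta(1+t),\\ (x-q)(y-q)&=-\zeta(t-q).\end{aligned} \tag{A.3}$$

In particular $x,y\ne1$, and we may define

$$\xi=\frac{1+x}{1-x},\qquad \eta=\frac{1+y}{1-y},\qquad c=\frac{1+q}{1-q}>0 .$$

Then

$$\xi-c=\frac{2(x-q)}{(1-q)(1-x)}, \tag{A.4}$$

and likewise for $\eta$ and $y$. From (A.3) we obtain

$$\operatorname{Re}(\xi\eta)=\frac{2(1+q)\operatorname{Re}(1/\zeta)-1-t}{1-t}\ge1,\qquad (\xi-c)(\eta-c)=-\frac{4(t-q)}{(1-q)^2(1-t)}<0 .$$

The second relation shows that $\xi\ne c$ and that $\eta-c$ is a negative multiple of $\bar\xi-c$. After interchanging $x$ and $y$ if necessary, we therefore have $\operatorname{Re}\xi\ge c$. Since $s_n$ has real coefficients, we may also replace $z$ by $\bar z$, and so assume that $\operatorname{Im}\xi\ge0$ and $\operatorname{Im}\eta\ge0$. Now

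$$\operatorname{Re}\xi\,\operatorname{Re}\eta=\operatorname{Re}(\xi\eta)+\operatorname{Im}\xi\,\operatorname{Im}\eta>0 .$$

Thus $\xi$ and $\eta$ both have positive real part, that is, $|x|<1$ and $|y|<1$. The angles $\alpha=\arg\xi$ and $\beta=\arg\eta$ lie in $[0,\pi/2)$ and satisfy

$$\alpha+\beta<\frac\pi2,\qquad \alpha\le\arg(\xi-c)\le\frac\pi2. \tag{A.5}$$

The first relation holds because $\operatorname{Re}(\xi\eta)>0$. The second holds because $\xi-c$ has the same imaginary part as $\xi$ and a smaller, nonnegative real part.

Next we rearrange (A.2). At $v=x$, the identity (A.1) reads $(1-x)(x-q)=\zeta(x-t)$. With the first equation in (A.3), this gives

$$(1-y)(x-t)=(1-t)(x-q).$$

Moreover,

$$\sum_{j=0}^n(x^j-t^j)=(x-t)\sum_{\substack{l,m\ge0\\ l+m<n}}x^lt^m=\frac{x-t}{1-x}\sum_{j=1}^nt^{n-j}(1-x^j).$$

Multiplying (A.2) by $1-y$ and using these two identities and (A.4), we arrive at

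$$(1-y)\frac{s_n(z)}{a_0}=(1-y^{n+1})+\frac{(1-t)(1-q)}2\sum_{j=1}^nt^{n-j}(\xi-c)(1-x^j).$$

Every term on the right is nonzero. By Lemma A.1, the argument of $1-y^{n+1}$ lies in $[-\beta,\beta]$. By Lemma A.1 and (A.5), the argument of $(\xi-c)(1-x^j)$ lies in $[0,\pi/2+\alpha]$. All terms thus belong to the sector $-\beta\le\arg\le\pi/2+\alpha$, whose opening is less than $\pi$ by (A.5). Their sum cannot vanish, so $s_n(z)\ne0$. The statement on matrices follows from Theorem 2.1. ∎
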